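# No Entire Terminal Cost Identifies the Running Cost: Inverse Problems for Quadratic Master and Dynamic Programming Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the initial value of a nonlinear transport PDE on $\mathcal P(\mathbb T^n)$, observed at every measure for one known terminal cost, determines a time-independent running cost. We treat the Master Equation of mean field games and the Dynamic Programming Equation of mean field control, with quadratic Hamiltonian and without common noise. The answer is negative in every dimension, for every horizon, and for every terminal cost that is entire in the measure with $C^2$ kernels, including all such polynomials.

For each $M$ we construct $M$ disjoint open sets, in a Banach space of analytic running costs, that produce exactly the same data. On each set the inverse problem is well posed in the sense of Hadamard. The costs are small analytic perturbations of large external potentials. They need not be monotone, but they give a unique equilibrium for every initial distribution.

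## 1. Introduction

Large populations of optimizing agents are described by equations on the space of probability measures. Competition leads to Mean Field Games (MFGs) [10, 13] and their Master Equation [3]. Cooperation leads to Mean Field Control and its Dynamic Programming Equation (DPE) [4]. In applications the costs are rarely known, and one would like to infer them from the values they generate.

Uniqueness theorems for the MFG system have been obtained by linearizing around trivial or stationary states, under analyticity and structural assumptions on the costs [14, 15, 17]. Liu, Qian and Zhang [16] posed the problem on the Wasserstein space itself. Their question [16, (2.3)] is whether the solution at time zero, for a single terminal cost, determines the equation. They answered it affirmatively for analytic running costs in a linear DPE, where the drift is prescribed. For the Master Equation on the torus they recovered local running costs from data that also contain the terminal distribution.

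These results leave open the nonlinear problem with value data alone, in which the characteristics depend on the unknown cost and are not observed. Its simplest case, with no dependence on the measure, is the recovery of a potential in the heat equation from one final state. For that problem, uniqueness is known under monotonicity conditions in time [11], and generic local well-posedness is studied in [5]. The counterexample in [11] concerns a source term, and the one in [7] uses two different initial states. Recovery from all initial states is treated in [1].

On the Wasserstein space the observer has much more freedom, since the terminal cost may couple the agents. One could hope that a well-chosen interaction forces uniqueness. For the quadratic Hamiltonian on the torus, we prove the following.

1. No entire terminal cost, whether or not it is small, monotone or potential, makes the measurement map of the Master Equation injective on analytic running costs. Arbitrarily many costs share the same data, and this persists on open sets of costs.
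2. On each of these open sets the nonlinear, nonlocal inverse problem has existence, uniqueness and Lipschitz stability.
3. The same conclusions hold for the nonlinear DPE.

Thus the identifiability proved in [16] for prescribed dynamics does not extend to controlled dynamics.

Section 2 states the results. Section 3 solves a finite-state problem, and Section 4 realizes it as a limit of diffusions. Section 5 constructs an invariant complex neighborhood of $\mathcal P(\mathbb T^n)$. Sections 6 and 7 treat the Master Equation and the DPE.

## 2. Statement of main results and technical developments

### 2.1. Statement of main results

Write $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and $\mathcal P=\mathcal P(\mathbb T^n)$, and let $|x|$ be the distance from $x$ to $0$. We regard a function of $(x,m)$ as a map sending $m$ to a function of $x$. Consider

$$
\begin{cases}
-\partial_tu-\Delta u+|\nabla u|^2=\mathscr F(m_t), & u_T=\mathscr G(m_T),\\
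\partial_tm-\Delta m-2\operatorname{div}(m\nabla u)=0, & m_0\in\mathcal P\ \text{given}.
\end{cases}\tag{2.1}
$$

Doubling $u$, $\mathscr F$ and $\mathscr G$ gives the Hamiltonian $|p|^2/2$. An *equilibrium* is a solution with $u\in C^{1,2}$ and $m\in C([0,T];\mathcal P)$, the second equation being understood weakly. When there is exactly one equilibrium for each $m_0$, the measurement map is

$$\mathcal M_{\mathscr G}(\mathscr F)(m_0)=u_0 .$$

System (2.1) is the characteristic system of the Master Equation $-\partial_t\mathscr U+\mathcal H(\mathscr U)=\mathscr F$, $\mathscr U|_{t=T}=\mathscr G$, where

$$\mathcal H(\mathscr U)(m)=-\Delta\mathscr U(m)+|\nabla\mathscr U(m)|^2-D\mathscr U(m)\big[\Delta m+2\operatorname{div}(m\nabla\mathscr U(m))\big]$$

and $D$ is the linear derivative in $m$. Any classical solution of the Master Equation therefore has initial value $\mathcal M_{\mathscr G}(\mathscr F)$. We measure the data through the known differential expression

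$$\mathcal A(\mathscr U)=\mathscr U+\mathcal H(\mathscr U).$$

**Definition 2.1.** A terminal cost is *entire* if

$$\mathscr G(x,m)=\sum_{k\ge0}\int K_k(x,y_1,\dots,y_k)\,dm^{\otimes k},\qquad \|K_k\|_{C^2}^{1/k}\to0,$$

with real $C^2$ kernels $K_k$. A scalar cost $G(m)$ is entire if it has such an expansion with kernels independent of $x$.

Fix an integer $s>n/2+3$. Let $\Omega\supset\mathcal P$ be a bounded convex open subset of $\{m\in H^{-s}(\mathbb T^n;\mathbb C):\langle m,1\rangle=1\}$, invariant under conjugation. Let $\mathcal X$ be the Banach space of bounded holomorphic maps $\Omega\to H^s(\mathbb T^n;\mathbb C)$, and let $\mathcal X_{\mathbb R}$ consist of those that are real at real $m$.

An element of $\mathcal X$ is determined by its restriction to $\mathcal P$. This follows from the identity theorem, applied to trigonometric perturbations of Lebesgue measure, and density. We identify the element with its restriction.

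**Theorem 2.2.** *Let $n\ge1$, $T>0$, $M\ge2$, and let $\mathscr G$ be entire. There are a domain $\Omega$ as above, pairwise disjoint nonempty open sets $\mathcal O_1,\dots,\mathcal O_M\subset\mathcal X_{\mathbb R}$, and a convex open set $\mathcal B\subset\mathcal X_{\mathbb R}$ with the following properties.*

1. *For $\mathscr F\in\bigcup_j\mathcal O_j$ and $m_0\in\mathcal P$, system (2.1) has exactly one equilibrium, and $\mathcal M_{\mathscr G}(\mathscr F)\in\mathcal X_{\mathbb R}$.*
2. *For each $j$, the map $\mathcal A\circ\mathcal M_{\mathscr G}:\mathcal O_j\to\mathcal B$ is a bi-Lipschitz analytic diffeomorphism.*
3. *$\mathcal M_{\mathscr G}(\mathcal O_1)=\dots=\mathcal M_{\mathscr G}(\mathcal O_M)$.*

*Each $\mathcal O_j$ contains a smooth function of $x$ alone. The Taylor series of any element of $\mathcal X$ at any point of $\mathcal P$ converges on all of $\mathcal P$.*

The last sentence says that the costs are analytic in the sense used in [16].

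For scalar costs $F,G$, the value function of mean field control at time zero is

$$U(m_0)=\inf_b\Big\{\int_0^T\Big(\tfrac14\langle m_t,|b_t|^2\rangle+F(m_t)\Big)dt+G(m_T)\Big\}.\tag{2.2}$$

Here $b$ is a bounded Borel feedback and $m_t$ is the law of $dX=b\,dt+\sqrt2\,dB$. The associated DPE is

$$-\partial_tU-\int\operatorname{div}_yD_mU\,dm+\int|D_mU|^2dm=F(m),\qquad U|_{t=T}=G.$$

**Theorem 2.3.** *Let $n\ge1$, $T>0$, $M\ge2$, and let $G$ be entire. For a suitable $\Omega$, consider the Banach space of holomorphic $F:\Omega\to\mathbb C$ that have bounded derivative and are real at real $m$. It contains $M$ pairwise disjoint nonempty open sets such that $F\mapsto U$ is injective on each, and the $M$ images coincide. On these sets*

$$U+\frac{\delta U}{\delta m}=\mathcal M_{G+\delta G/\delta m}\Big(F+\frac{\delta F}{\delta m}\Big),$$

*where the derivatives are normalized to have zero $m$-mean, and the stability estimate of Theorem 2.2(2) holds.*

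**Corollary 2.4.** *If $\mathscr G=g(x)\in C^2(\mathbb T^n)$, for instance $\mathscr G=0$, then $M$ distinct costs $\mathscr F=V_j(x)\in H^s$ give the same measurement. In particular, uniqueness fails within the Lasry–Lions monotone class.*

When $\mathscr G$ depends on $m$, Theorem 2.2 allows one of the $M$ costs to be chosen monotone. We do not assert that the others are.

### 2.2. Technical developments and novelties

Let $\mathscr U_\tau$ be the initial value for the horizon $\tau$. The equation gives

$$\mathcal A(\mathscr U_T)=\mathscr F+(1-\partial_\tau)\mathscr U_\tau|_{\tau=T}.\tag{2.3}$$

Identities of this kind are the classical route to Fredholm equations in parabolic inverse problems [5, 11]. On $\mathcal P$ the equation is a transport equation, and the last term of (2.3) loses a derivative of $\mathscr F$ in the measure. We remove the loss by building a complex domain that all nearby characteristic flows contract, and by making the horizon complex. The linearization of (2.3) then becomes the identity plus an integral of compact composition operators.

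The multiplicity comes from a chain with four states whose measurement map reverses orientation somewhere. We realize copies of this chain as wells of a potential. The wells shrink to one point, so the population feels the terminal interaction only weakly, however large it is. This limit is singular, and the main task is to make the Fredholm theory uniform in it.

Several tools are borrowed. The reduction of a diffusion to a chain belongs to metastability theory [8], and the transfer of a stable finite-dimensional property to a differential operator is in the spirit of [6]. We also use the Hopf–Cole transform for quadratic MFGs [9], an extremal norm as in [18], Khasminskii's iteration [12], and the Lasry–Lions identity [13].

## 3. Inverse Problems for a Finite-State Model

Products, quotients and logarithms of vectors are taken componentwise, and vectors also act as diagonal matrices. For a symmetric tridiagonal matrix $A$ with positive entries next to the diagonal, set

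$$J(A,\eta)_{ik}=\frac{\partial(e^A\eta)_i}{\partial A_{kk}}=\int_0^1(e^{tA})_{ik}\,(e^{(1-t)A}\eta)_k\,dt .$$

**Lemma 3.1.** *There are such a $4\times4$ matrix $A$ and $\eta\in(0,\infty)^4$ with $\det J(A,\eta)<0$.*

*Proof.* **Two states.** Let $B=Lvv^{\mathsf T}$ with $v=(1,2)/\sqrt5$. Then $e^{tB}=I+(e^{Lt}-1)vv^{\mathsf T}$, so

$$J(B,e_1)_{1k}=e^L\big(v_1^2v_k^2+O(1/L)\big).$$

Fix $L$ so large that $J=J(B,e_1)$ satisfies $J_{12}>2J_{11}$, and put $c=B_{12}>0$.

**Three states.** For $\sigma>0$ let

$$A=\begin{pmatrix}B&\delta e_2\\ \delta e_2^{\mathsf T}&\lambda\end{pmatrix},\qquad \delta^2=\sigma\lambda^4e^{-\lambda},\qquad R=(\lambda-B)^{-1}.$$

By the Dyson expansion in $\delta$, the upper left block of $e^A$ is

$$e^B+\delta^2e^\lambda\iint_{t,t'\ge0,\ t+t'\le1}e^{t(B-\lambda)}e_2e_2^{\mathsf T}e^{t'(B-\lambda)}\,dt\,dt'+O(\delta^4e^\lambda).$$

As $\lambda\to\infty$ this equals $e^B+\sigma\lambda^4Re_2e_2^{\mathsf T}R+o(1)$. The error is locally uniform in complex $B$, so it may be differentiated. We have

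$$\frac{\partial(R_{i2}R_{21})}{\partial B_{kk}}=R_{ik}R_{k2}R_{21}+R_{i2}R_{2k}R_{k1},\qquad R_{ii}\sim\lambda^{-1},\quad R_{12}=R_{21}\sim c\lambda^{-2}.$$

Hence the upper left $2\times2$ block of $J(A,e_1)$ tends to

$$J+\sigma c\begin{pmatrix}0&0\\1&2\end{pmatrix}.$$

Its determinant $\det J+\sigma c(2J_{11}-J_{12})$ is negative for large $\sigma$. Fix such a $\sigma$, then a large $\lambda$, and rename the resulting $3\times3$ matrix $B$. The leading $2\times2$ minor of $J(B,e_1)$ is negative.

**Four states.** With new parameters and $R=(\lambda-B)^{-1}$, let

$$A=\begin{pmatrix}B&\delta e_3\\ \delta e_3^{\mathsf T}&\lambda\end{pmatrix},\qquad\eta=(1,0,0,\gamma/\delta).$$

Multiply the last component of $e^A\eta$ by $\delta$. As $\delta\to0$, the resulting vector converges, with its derivatives in the diagonal entries, to

$$\big(e^Be_1+\gamma(e^\lambda-e^B)Re_3,\ \gamma e^\lambda\big).$$

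The Jacobian of this limit is block triangular with positive last entry. Evaluate it at $\gamma=\sigma\lambda^2e^{-\lambda}$. As $\lambda\to\infty$, its upper block tends to $J(B,e_1)+\sigma e_3e_3^{\mathsf T}$, whose determinant is negative for large $\sigma$. Choose $\sigma,\lambda,\delta$ in this order, and perturb $\eta$ to make it positive. ∎

Given $c_1,\dots,c_{N-1}>0$, let $Q$ be the symmetric tridiagonal matrix with $Q_{i,i+1}=c_i$ and $Q1=0$. For $\eta\in(0,\infty)^N$, a cost $\xi\in\mathbb R^N$ and a horizon $\tau$, put

$$y(t)=e^{t(Q-\xi)}\eta,\qquad \bar\Pi_t\zeta=\frac{e^{t(Q-\xi)}\big(y(\tau-t)\zeta\big)}{y(\tau)} .$$

The matrices $\bar\Pi_t$ are stochastic. For a polynomial map $\pi$ from $\{\nu\in\mathbb C^N:\sum\nu_i=1\}$ to $\mathbb C^N$, define

$$\overline{\mathcal W}_\tau\pi(\nu)=\int_0^\tau\bar\Pi_t\,\pi(\bar\Pi_t^*\nu)\,dt .$$

Throughout, $*$ on an operator denotes the transpose. Call $\xi$ *nondegenerate* if $\overline{\mathcal W}_T$ is injective on polynomial maps.

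**Proposition 3.2.** *Given $T$ and $M$, there are $N,Q,\eta$ and distinct nondegenerate costs $\xi^1,\dots,\xi^M$ whose solutions $y^j$ have a common value $y^j(T)=y_*$.*

*Proof.* Take $A,\eta$ from Lemma 3.1, and let $B$ be the off-diagonal part of $A$. The homotopy

$$d\longmapsto\log(e^{\theta B+d}\eta),\qquad d\in\mathbb R^4,\quad 0\le\theta\le1,$$

is proper. Indeed, its $i$-th component is at least $d_i+\log\eta_i$, so a bound on the image bounds $d$ from above. Given that upper bound, Duhamel's formula shows that $(e^{\theta B+d}\eta)_i\to0$ uniformly as $d_i\to-\infty$.

At $\theta=0$ the map is a translation, so at $\theta=1$ it has degree one. By Lemma 3.1 and Sard's theorem, some regular value has a preimage with negative Jacobian. This value has at least three preimages.

A direct sum of $k$ copies has a value with at least $3^k\ge M$ regular preimages. They persist, by the implicit function theorem, when consecutive copies are joined by small positive entries. Writing the matrices as $T(Q-\xi)$, we obtain an open set of values $y_*$, each with at least $M$ preimages.

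On polynomial maps of degree at most $k$, the determinant of $\overline{\mathcal W}_T$ is real analytic in $\xi$. At $\xi=Q\eta/\eta$ we have $\bar\Pi_t=e^{tL}$, with $L$ similar to a symmetric matrix. There the eigenvalues of $\overline{\mathcal W}_T$ have the form $\int_0^Te^{t\lambda}dt$ with $\lambda$ real, so the determinant is nonzero. The degenerate costs therefore form a null set, and so does their image under $\xi\mapsto y(T)$. Choose $y_*$ outside this image. ∎

**Lemma 3.3.** *If $\xi$ is nondegenerate and $\pi+(1-\partial_\tau)\overline{\mathcal W}_\tau\pi|_{\tau=T}=0$ on probability vectors, then $\pi=0$.*

*Proof.* Put $W=\overline{\mathcal W}_T\pi$, and let $L=\partial_t\bar\Pi_t|_{t=0}$, which is a Markov generator. Differentiate

$$W(\nu)=\int_0^t\bar\Pi_{t'}\pi(\bar\Pi_{t'}^*\nu)\,dt'+\bar\Pi_t(\overline{\mathcal W}_{T-t}\pi)(\bar\Pi_t^*\nu)$$

at $t=0$. With the hypothesis, this gives $W=LW+DW[L^*\nu]$. Thus $W(\nu)=e^{-t}e^{tL}W(e^{tL^*}\nu)$, which tends to zero as $t\to\infty$. So the polynomial $W$ vanishes, and $\pi=0$. ∎

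## 4. A Family of Metastable Diffusions

Fix the data of Proposition 3.2, and put $g=\mathscr G(\delta_0)$. From now on $\varepsilon>0$ is small and limits are taken as $\varepsilon\to0$. **All constants and bounds are independent of $\varepsilon$ unless stated otherwise.**

### 4.1. The weight and its low modes

Put $\sigma_i=\eta_i^2$ and

$$k_i(x)=\frac1{\pi\sigma_i\varepsilon}\operatorname{sech}\frac{x-x_i}{\sigma_i\varepsilon},\qquad \kappa_i=c_i\int_{\mathbb R}\frac{dt}{e^{-t/\sigma_i}+e^{t/\sigma_{i+1}}}.$$

Choose $0=x_1<\dots<x_N$ successively so that $k_i$ and $k_{i+1}$ both equal $\kappa_i\varepsilon$ at a point between their centers. Then $x_{i+1}-x_i\asymp\varepsilon\log(1/\varepsilon)$. Set $x_{N+1}=1$.

Let $a_1$ be the periodization of $\sum_ik_i$. Let $a_0$ be the same weight for $N=1$, $\eta_1=1$. On $\mathbb T^n$ define

$$a(x)=a_1(x^1)\prod_{l\ge2}a_0(x^l),\qquad d\mu=a\,dx,\qquad \mathcal L=\Delta+\nabla\log a\cdot\nabla,\qquad P_t=e^{t\mathcal L}.$$

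The measure $\mu$ has mass $N$, and all $L^p$ norms and kernels refer to $\mu$. We have

$$|\partial^\alpha a|\le C_\alpha\varepsilon^{-|\alpha|}a,\qquad a\ge e^{-C/\varepsilon}.\tag{4.1}$$

Finally, set

$$V_\varepsilon=\frac{\Delta\sqrt a}{\sqrt a},\qquad u_\varepsilon=-\tfrac12\log a+C_\varepsilon,\qquad h=e^{u_\varepsilon-g},$$

where the number $C_\varepsilon$ is chosen so that $\int h\,d\mu=\sum_i\eta_i$.

**Lemma 4.1.** *There are real orthonormal eigenfunctions $-\mathcal L\psi_k=\lambda_k\psi_k$, $1\le k\le N$, with $\lambda_k+\|\psi_k\|_\infty\le C$, and bounded real linear maps*

$$E:\mathbb C^N\to\operatorname{span}\{\psi_k\},\qquad R:L^1\to\mathbb C^N,$$

*with the following properties. We have $E1=1$, each component of $R$ is integration against a probability measure, and:*

- **(a)** *For $t\ge C_0\varepsilon$, the kernel of $P_t$ is $\sum_{k\le N}e^{-t\lambda_k}\psi_k(x)\psi_k(x')+O(e^{-1/\varepsilon})$.*
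- **(b)** *For fixed $t>0$, this finite sum is the kernel of $E(e^{tQ}R+o(1))$, with the error measured from $L^1$ to $\mathbb C^N$. The kernel of $P_t$ is at least $c(t)>0$.*
- **(c)** *$R(\varphi E\zeta)=\zeta R\varphi+o(1)\|\varphi\|_\infty|\zeta|$, and $E\zeta\ge\min_i\zeta_i-o(1)|\zeta|$ for real $\zeta$.*
- **(d)** *$Rh\to\eta$ and $\int|x|\,h\,d\mu\to0$.*

*Proof.* We first take $n=1$.

**Resistances.** Rescale by $\varepsilon$ around the point where $k_i=k_{i+1}=\kappa_i\varepsilon$. Then $a/\varepsilon$ tends to $\kappa_i(e^{-t/\sigma_i}+e^{t/\sigma_{i+1}})$, and it is at least half of this function on $[x_i,x_{i+1}]$. By dominated convergence,

$$\int_{x_i}^{x_{i+1}}a^{-1}dx\to1/c_i\qquad(i<N).\tag{4.2}$$

For $i=N$ the integral tends to infinity.

Let $\chi_i$ be continuous, $\mathcal L$-harmonic between consecutive centers, and equal to $\delta_{ik}$ at $x_k$. Then $\chi_i\ge0$ and $\sum_i\chi_i=1$. For fixed $K$, on the window $|x-x_k|\le K\varepsilon$ we have $\chi_i=\delta_{ik}+o(1)$ and $a/k_k\to1$.

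For large $K$ these windows carry all but an arbitrarily small fraction of both $a\,dx$ and $\sqrt a\,dx$. Moreover $\int k_i=1$, and $\int\sqrt{k_i}$ is a universal multiple of $\eta_i\sqrt\varepsilon$. Consequently

$$\int\chi_i\chi_k\,d\mu\to\delta_{ik},\qquad\int\chi_ih\,d\mu\to\eta_i,\qquad\int|x|\,h\,d\mu\to0.\tag{4.3}$$

**Two inequalities.** On $[x_i,x_{i+1}]$ write $a=a_-+a_+$, separating the bumps centered to the left from those centered to the right. The first part decreases and satisfies $\int_x^\infty a_-\le C\varepsilon a_-(x)$. The second satisfies the reflected statement. If $\bar x_i$ is their crossing point, it follows that

$$I(x)=\int_{\bar x_i}^xa\quad\text{satisfies}\quad|I(x)|\le C\varepsilon a(x)\quad\text{on }[x_i,x_{i+1}].$$

Let $v$ be real and vanish at all centers. On each interval $\int v^2a=-2\int vv'I$. Also, $\int_{\bar x_i}^xI/a$ is $O(\varepsilon)$ and is mapped to $1$ by $\mathcal L$. The Cauchy–Schwarz inequality and the maximum principle give, respectively,

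$$\|v\|_2\le C\varepsilon\|v'\|_2,\qquad\|v\|_\infty\le C\varepsilon\|\mathcal Lv\|_\infty,\tag{4.4}$$

where $\mathcal Lv$ is taken on the open intervals.

**Eigenfunctions.** By min–max, (4.4) gives $\lambda_{N+1}\ge c\varepsilon^{-2}$, while the trial functions $\chi_i$ give $\lambda_N\le C$. For $k\le N$ put $\zeta^k=(\psi_k(x_i))_i$. By (4.4),

$$\Big\|\psi_k-\sum_i\zeta_i^k\chi_i\Big\|_\infty\le C\varepsilon\|\psi_k\|_\infty .$$

With (4.3), this yields $\|\psi_k\|_\infty\le C$ and $\zeta^k\cdot\zeta^l\to\delta_{kl}$. Test the eigenvalue equation against $\chi_i$. Since $a\chi_i'$ is constant on each interval, (4.2) gives $Q\zeta^k+\lambda_k\zeta^k\to0$.

Define $E\zeta^k=\psi_k$ and $(R\varphi)_i=\int\varphi\chi_i\,d\mu/\int\chi_i\,d\mu$. Then $E\zeta=\sum_i\zeta_i\chi_i+o(1)|\zeta|$ uniformly, and $\sum_ke^{-t\lambda_k}\zeta^k(\zeta^k)^{\mathsf T}\to e^{tQ}$. This proves (c), (d) and the first assertion of (b).

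The one-dimensional Sobolev inequality and (4.1) give $\sum_{k\ge1}\psi_k(x)^2/(1+\lambda_k)\le e^{C/\varepsilon}$. The modes with $k>N$ therefore contribute at most

$$e^{C/\varepsilon}\sup_{\lambda\ge c\varepsilon^{-2}}(1+\lambda)e^{-t\lambda}$$

to the kernel. This proves (a) for large $C_0$. The lower bound in (b) follows because $e^{tQ}$ has positive entries.

For $n>1$ the kernel is a product. The case $N=1$ shows that each additional factor is $1+O(e^{-1/\varepsilon})$. Use the same $\psi_k$ and $\chi_i$ as functions of $x^1$. ∎

### 4.2. Uniform estimates

Let $\|\varphi\|_{(k)}=\sup_x\|\varphi(x+\varepsilon\,\cdot)\|_{H^k(B_1)}$, and let $Y$ be $H^s(\mathbb T^n;\mathbb C)$ with the norm $\|\cdot\|_{(s)}$. Multiplication is bounded on $Y$, and

$$\|\varphi\|_\infty+\varepsilon\|\nabla\varphi\|_\infty\le C\|\varphi\|_Y .$$

We use the following local smoothing property.

**(S)** *If $\varepsilon\|b_t\|_{(s-1)}+\|f_t\|_Y$ is bounded, the propagator of $\mathcal L+b\cdot\nabla-f$ is bounded on $Y$ over times at most $\varepsilon^2$. Over time $\varepsilon^2$ it is bounded from $L^\infty$ to $Y$.*

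To see this, dilate space by $1/\varepsilon$ and time by $1/\varepsilon^2$. By (4.1), the lower-order coefficients become bounded multipliers on the uniformly local spaces $H^k$, $0\le k\le s-1$. The heat semigroup gains one derivative in these spaces at cost $Ct^{-1/2}$. Duhamel's formula, applied on $s$ successive time intervals, gives (S).

It follows that $P_t$ is bounded on $Y$ for all $t$, and that $\|\psi_k\|_Y\le C$. After increasing $C_0$, the remainder in Lemma 4.1(a) is $O(e^{-1/\varepsilon})$ from $L^1$ to $Y$. Setting $\Gamma=(1+\sum_{k\le N}|\nabla\psi_k|^2)^{1/2}$, we obtain

$$|\nabla P_t\varphi|\le C\big(\Gamma+\varepsilon^{-1}\mathbf 1_{t\le C_0\varepsilon}\big)\|\varphi\|_Y .\tag{4.5}$$

The function $\Gamma$ is large between the wells. However, integrating $\mathcal L\psi_k^2=2|\nabla\psi_k|^2-2\lambda_k\psi_k^2$ along the semigroup gives

$$\sup_x\int_0^1P_t\Gamma^2(x)\,dt\le C.\tag{4.6}$$

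Our reference costs are $V_\varepsilon+v^j$, where

$$v^j=\frac{E(\xi^jy_*)}{Ey_*}.$$

By Lemma 4.1(c), the $v^j$ are smooth and bounded in $Y$, and $Rv^j\to\xi^j$.

**Lemma 4.2.** *Let $S_t=e^{t(\mathcal L-v^j)}$. For each fixed $t>0$,*

$$\|S_t-Ee^{t(Q-\xi^j)}R\|_{Y\to Y}\to0,\qquad\|S_th-Ey^j(t)\|_Y\to0 .$$

*Proof.* In the Dyson series of $S_t$, each factor $P_{t'}$ with $t'>0$ equals $Ee^{t'Q}R+o(1)$, and $Rv^jE\to\operatorname{diag}\xi^j$. The $k$-th term is bounded by $C(Ct)^k/k!$. Dominated convergence gives the first limit.

For $0<t'<t/2$ we have $\|(S_{t'}-P_{t'})h\|_1\le Ct'$, and $S_{t-t'}$ is bounded from $L^1$ to $Y$. Hence

$$S_th=Ee^{(t-t')(Q-\xi^j)}e^{t'Q}\eta+o(1)+O(t').$$

Let $\varepsilon\to0$ and then $t'\to0$. ∎

## 5. An Invariant Complex Neighborhood of the Wasserstein Space

Fix $B\ge1$ and $\beta\in(0,1)$, and write $\operatorname{osc}\varphi=\sup_{x,x'}|\varphi(x)-\varphi(x')|$. Given $\delta>0$, call an operator $\Pi$ *admissible* if it has one of two forms.

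- **(A)** It is the backward propagator of $\mathcal L+b\cdot\nabla$ over an interval of length $t$. Here $b$ is complex and piecewise continuous in time with values in $H^{s-1}$, and
$$|b|\le B\Gamma,\qquad|\operatorname{Im}b|\le\delta\Gamma,\qquad\varepsilon\|b\|_{(s-1)}\le B.$$
Its *duration* is $t$.
- **(B)** It maps $C(\mathbb T^n)$ to $Y$ with norm at most $B$, fixes constants, and satisfies $\operatorname{osc}\Pi\varphi\le(1-\beta)\operatorname{osc}\varphi$. Its *duration* is $T$.

**Proposition 5.1.** *There are $\delta,\omega>0$, a norm $\|\cdot\|_\star$ on the elements of $Y^*$ of mass zero that is uniformly equivalent to the dual norm, and a bounded convex set $\mathcal K\supset\mathcal P$ of elements of mass one, such that every admissible $\Pi$ of duration $t$ satisfies*

$$\|\Pi\|_{Y\to Y}\le C,\qquad\Pi^*\mathcal K\subset\mathcal K,\qquad\|\Pi^*\sigma\|_\star\le e^{-\omega t}\|\sigma\|_\star .$$

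*The norm and the set are invariant under conjugation.*

*Proof.* **Real drifts.** Let $b$ be real with $|b|\le B\Gamma$. Let $\mathbb P_x^b$ be the law on $[0,1]$ of the diffusion generated by $\mathcal L+b\cdot\nabla$, and put $A=\int_0^1\Gamma^2(X_t)\,dt$. By Girsanov's theorem and (4.6), the relative entropy $\operatorname{Ent}(\mathbb P_x^0|\mathbb P_x^b)$ is bounded. Thus, for every event $\mathcal E$,

$$\mathbb P^0_x(\mathcal E)\log\frac1{\mathbb P_x^b(\mathcal E)}\le\operatorname{Ent}(\mathbb P_x^0|\mathbb P_x^b)+\log2\le C.\tag{5.1}$$

For any Borel set $O$, either $O$ or its complement has $\mu$-measure at least $1/2$. Lemma 4.1(b) and (5.1) then give

$$|\mathbb P_x^b(X_1\in O)-\mathbb P_{x'}^b(X_1\in O)|\le1-c$$

for all $x,x'$. So the propagator over unit time contracts oscillation by the factor $1-c$.

By (4.6), $\mathbb P_x^0(A<K)\ge1/2$ for some constant $K$. Hence $\mathbb P_x^b(A\ge K)\le1-c$ for all $x$ and all such $b$, after decreasing $c$. The strong Markov property gives

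$$\mathbb P_x^b(A\ge kK)\le(1-c)^k.\tag{5.2}$$

**Complex drifts.** An operator of type (A) and duration $t\le1$ is given by $\Pi\varphi(x)=\mathbb E_x^{\operatorname{Re}b}[Z_t\varphi(X_t)]$, where

$$Z_t=\exp\Big(\frac{i}{\sqrt2}\int_0^t\operatorname{Im}b\cdot dW+\frac14\int_0^t|\operatorname{Im}b|^2\Big)$$

and $W$ is the driving Brownian motion. We have $\mathbb E|Z_t-1|^2\le\mathbb Ee^{\delta^2A/2}-1$, which is uniformly small for small $\delta$ by (5.2). We can therefore fix $\delta$ so that $\Pi$ is bounded in the supremum norm and multiplies oscillation by at most $1+\beta$, and by at most $1-c/2$ when $t=1$.

**Products.** In a product of admissible operators, adjacent factors of type (A) merge into one. Cut each merged factor into pieces of unit duration, and attach the remainder to the following factor of type (B), if there is one.

This writes the product as blocks of duration at most $T+1$. Each block fixes constants and is bounded in the supremum norm. All but possibly the last contract oscillation by $\max(1-c/2,1-\beta^2)<1$. Applying a block changes a function by at most a constant times its oscillation. Summing a geometric series, we find that every product $\Pi$ of total duration $t$ satisfies

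$$\|\Pi\varphi\|_\infty\le C\|\varphi\|_\infty,\qquad\operatorname{osc}\Pi\varphi\le Ce^{-\omega t}\operatorname{osc}\varphi .$$

These bounds pass to $Y$. If the product starts with a factor of type (A) of duration at least $\varepsilon^2$, apply (S) to its first $\varepsilon^2$ units of time. Otherwise it starts with an operator bounded on $Y$, followed by a factor of type (B) or by nothing. In all cases $\|\Pi\|_{Y\to Y}\le C$, and $\|\Pi^*\sigma\|_{Y^*}\le Ce^{-\omega t}\|\sigma\|_{Y^*}$ when $\sigma$ has mass zero.

Let $\Pi$ range over all finite products, including the empty one, with total duration $t(\Pi)$. Define

$$\|\sigma\|_\star=\sup_\Pi e^{\omega t(\Pi)}\|\Pi^*\sigma\|_{Y^*},\qquad\mathcal K=\operatorname{conv}\bigcup_\Pi\Pi^*\mathcal P .$$

These have the required properties. ∎

Fix a constant $\rho$ larger than the diameter of $\mathcal P$ for $\|\cdot\|_\star$, and put

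$$\Omega_\theta=\{m:\langle m,1\rangle=1,\ \operatorname{dist}_\star(m,\mathcal K)<\theta\},\qquad\Omega=\Omega_\rho .$$

For every admissible $\Pi$ of duration $t$,

$$\Pi^*\Omega_\theta\subset\Omega_{\theta e^{-\omega t}}.\tag{5.3}$$

The choice of $\rho$ gives the assertion on Taylor series in Theorem 2.2. We norm $\mathcal X$ by $\sup_\Omega\|\cdot\|_Y$.

## 6. Inverse Problems for the MFG Master Equation

### 6.1. Well-posedness of the forward problem

Fix $j$. Let $p=(f,\gamma,z)\in C([0,T];Y)\times C(\mathbb T^n)\times\mathbb C$ have maximum norm less than $1/2$, and put

$$\ell(t)=1+z\mathbf 1_{[T/3,2T/3]}(t).$$

For $t\le t'$, let $S_{t,t'}$ be the backward propagator of $-\partial_t\varphi=\ell(t)(\mathcal L-v^j-f_t)\varphi$. Define

$$w_t=S_{t,T}(he^{-\gamma}),\qquad\Pi_t\varphi=\frac{S_{0,t}(w_t\varphi)}{w_0}.$$

For real $z$, the factor $\ell$ is a time change to the horizon $\tau=T(1+z/3)$. We write $\partial_\tau=(3/T)\partial_z$.

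**Lemma 6.1.** *The constants $B,\beta$ can be chosen so that, for the resulting $\delta$ and some $r>0$, the following holds whenever $\|p\|<r$. We have $\operatorname{Re}w_0\ge c$ and $\|w_0\|_Y\le C$. The operator $\Pi_t$ is of type (A) with duration $t$ for $t\le T/4$, and of type (B) for $t>T/4$. Moreover,*

$$\|\Pi_T\varphi\|_Y\le C\int|\varphi|\,h\,d\mu.\tag{6.1}$$

*Proof.* Since $\operatorname{Re}\ell>0$, all $S_{t,t'}$ are bounded on $L^2$. On intervals where $\ell=1$, the Feynman–Kac formula gives $|S_{t,t'}\varphi|\le CP_{t'-t}|\varphi|$. Over such an interval of fixed length, $S_{t,t'}$ is therefore bounded from $L^1$ to $Y$, by Lemma 4.1 and (S).

Consequently $w_t$ is bounded in $L^1$ for all $t$, in $L^2$ for $t\le3T/4$, and in $Y$ for $t\le3T/10$. For $t\ge T/4$, the map $\varphi\mapsto S_{0,t}(w_t\varphi)$ is bounded from $L^\infty$ to $Y$. Here we use the $L^2$ bound if $t\le3T/4$, and otherwise first use the smoothing on $[2T/3,3T/4]$. Duhamel's formula on $[t,3T/10]$ and (4.5) give

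$$|\nabla w_t|\le C\Gamma\qquad(t\le T/4).$$

All these objects are holomorphic in $p$. By Cauchy's estimate they differ from their values at $p=0$ by $O(\|p\|)$ in the same norms.

At $p=0$, Lemma 4.1(b) gives $w_t\ge c$ for $t\le T/4$. For $t\ge T/4$ it gives $\Pi_t\varphi\ge c\int\varphi w_t\,d\mu$ for $\varphi\ge0$, with $\int w_t\,d\mu\ge c$. So these Markov operators contract oscillation by a factor $1-2\beta$ for some $\beta>0$. This proves (B) for small $p$.

For $t\le T/4$, the operator $\Pi_t$ is the propagator with drift $b=2\nabla w/w$, which is real at $p=0$. The preceding bounds give

$$|b|\le B\Gamma,\qquad\varepsilon\|b\|_{(s-1)}\le B,\qquad|\operatorname{Im}b|\le C\|p\|\Gamma .$$

This proves (A) for small $r$. Finally, (6.1) is the bound on $S_{0,T}$ from $L^1$ to $Y$. ∎

We choose $B,\beta,r$ for all $j$ at once. This fixes $\Omega$.

For $m\in\Omega$, the curve $m_t=\Pi_t^*m$ is continuous in $Y^*$ and stays in $\Omega$. By (6.1), $m_T$ is a complex measure of mass one with $|m_T|\le Ch\mu$. Definition 2.1 and Lemma 4.1(d) give

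$$\|\mathscr G(m_T)-g\|_\infty\le C\sum_kk\,C^k\|K_k\|_{C^1}\int|x|\,d|m_T|=o(1),\tag{6.2}$$

uniformly in $m$ and $p$.

**Proposition 6.2.** *There is a bounded holomorphic map $(\Phi,z)\mapsto\mathcal U^z(\Phi)\in\mathcal X$, defined for $\|\Phi\|_{\mathcal X}<r/8$ and $|z|<r$, with the following property. For real $\Phi,z$ and $m_0\in\mathcal P$, the game with horizon $\tau$, terminal cost $\mathscr G$ and running cost*

$$\mathscr F=V_\varepsilon+v^j+\Phi$$

*has exactly one equilibrium, and $u_0=u_\varepsilon+\mathcal U^z(\Phi)(m_0)$. Replacing $\mathscr G$ by $g$ changes $\mathcal U^z(\Phi)$ by $o(1)$, uniformly in $(\Phi,z)$.*

*Proof.* For $m\in\Omega$ consider

$$(f,\gamma)\longmapsto\big((\Phi(m_t))_{0\le t\le T},\ \mathscr G(m_T)-g\big).\tag{6.3}$$

This map is holomorphic, and by (6.2) it sends the ball of radius $r$ into the ball of radius $r/8$. By Cauchy's estimate it is a $1/4$-contraction on the closed ball of radius $r/2$. Its fixed point is a uniform limit of iterates, and so is holomorphic in $(m,\Phi,z)$.

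Set $\mathcal U^z(\Phi)(m)=-\log w_0$ at the fixed point. This is bounded in $Y$ and jointly holomorphic, and hence defines a holomorphic map into $\mathcal X$. The last assertion follows from (6.2) and the contraction estimate.

For real data, the substitution $u=u_\varepsilon-\log w$ and the time change turn (2.1) into the fixed point equation for (6.3). Indeed, $\mathcal Lw=a^{-1/2}(\Delta-V_\varepsilon)(a^{1/2}w)$, and the optimal drift is $\nabla\log a+2\nabla w/w$. This gives existence.

Conversely, for any equilibrium, $f_t=\Phi(m_t)$ has norm less than $r/8$, and $\gamma=\mathscr G(m_T)-g$ is real and bounded. The kernel bounds of Lemma 4.1 give $w_0\ge c$ and $m_T\le Ch\mu$. Thus (6.2) applies, so $(f,\gamma)$ lies in the ball where (6.3) is a contraction. This gives uniqueness. ∎

Define

$$\Theta_j(\Phi)=v^j+\Phi+(1-\partial_\tau)\mathcal U^z(\Phi)\big|_{z=0},$$

and let $\Theta_j^0$ be the same map with $g$ in place of $\mathscr G$. Both are bounded and holomorphic for $\|\Phi\|<r/8$, and $\Theta_j-\Theta_j^0\to0$ uniformly.

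For real $\Phi$, uniqueness of equilibria gives $u_t=\mathscr U_{T-t}(m_t)$ for small $t$, where $\mathscr U_\tau=u_\varepsilon+\mathcal U^z(\Phi)$. The curve $m_t$ is $C^1$ in $H^{-s}$. Differentiating at $t=0$ proves (2.3), that is,

$$\mathcal A\big(\mathcal M_{\mathscr G}(V_\varepsilon+v^j+\Phi)\big)=V_\varepsilon+u_\varepsilon+\Theta_j(\Phi)\quad\text{on }\mathcal P.\tag{6.4}$$

We use the following form of Vitali's theorem. If uniformly bounded holomorphic functions on $|z|<r$, with values in possibly different Banach spaces, tend to zero at every real $z$, then their derivatives at $0$ tend to zero. This follows from the scalar case by composing with norming functionals.

Apply this to Lemma 4.2, and use $\dot y^j(T)=Qy_*-\xi^jy_*$. We get

$$\Theta_j^0(0)=v^j+\frac{E\dot y^j(T)}{Ey_*}-\log Ey_*+o(1)=\Xi_*+o(1),\tag{6.5}$$

where

$$\Xi_*=\frac{E(Qy_*)}{Ey_*}-\log Ey_*$$

is independent of $j$ and of $m$.

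### 6.2. Auxiliary results

Let $\Lambda_j=D\Theta_j^0(0)$, and let $\Pi_t^z$ correspond to $p=(0,0,z)$. Duhamel's formula gives

$$\Lambda_j=I+(1-\partial_\tau)\mathcal W^z|_{z=0},\qquad\mathcal W^z\Psi(m)=\int_0^T\ell(t)\,\Pi_t^z\,\Psi(\Pi_t^{z*}m)\,dt.\tag{6.6}$$

**Lemma 6.3.** *The operator $\Lambda_j-I$ is compact on $\mathcal X$. For small $\varepsilon$, $\Lambda_j$ is invertible and $\|\Lambda_j^{-1}\|\le C$.*

*Proof.* **Compactness.** Fix $\varepsilon$. For $t>0$, the operator $\Pi_t^z$ factors through the compact embedding $Y\subset C(\mathbb T^n)$, and it is norm continuous in $t$. By (5.3), $\Pi_t^{z*}\Omega$ is a precompact subset of some $\Omega_\theta$ with $\theta<\rho$. The unit ball of $\mathcal X$ is uniformly Lipschitz there.

By the Arzelà–Ascoli theorem, $\Psi\mapsto\Pi_t^z\Psi(\Pi_t^{z*}\,\cdot)$ is compact. These operators are uniformly bounded and norm continuous for $t>0$. Hence $\mathcal W^z$ and $\partial_z\mathcal W^z$ are compact.

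By the Fredholm alternative, it remains to exclude sequences with $\varepsilon\to0$, $\|\Psi\|_{\mathcal X}=1$ and $\Lambda_j\Psi\to0$.

**High-order terms.** For $\theta<\rho$ let $N_k(\theta)=\sup_{\Omega_\theta}\|D^k\Psi\|$, where the arguments of $D^k\Psi$ are measured in $\|\cdot\|_\star$. Proposition 5.1 gives

$$\sup_{\Omega_\theta}\|D^k\mathcal W^z\Psi\|\le CN_k(\theta)\int_0^Te^{-k\omega t}dt\le\frac CkN_k(\theta).$$

Cauchy's estimate in $z$ gives the same bound for $(\Lambda_j-I)\Psi$. Fix $k$ so large that this constant $C/k$ is at most $1/2$. Then, for every $\theta<\rho$,

$$N_k(\theta)\le2\sup_{\Omega_\theta}\|D^k\Lambda_j\Psi\|\to0 .$$

Let $\Psi_k$ be the Taylor polynomial of $\Psi$ of degree $k-1$ at Lebesgue measure. Its coefficients are bounded, and $\Psi-\Psi_k\to0$ uniformly on each $\Omega_\theta$. Along a subsequence, the finite-dimensional polynomial maps $\nu\mapsto R\Psi_k(R^*\nu)$ converge to a polynomial map $\pi$.

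**Low-order terms.** Take $z$ real and undo the time change. For $0<t<\tau$, Lemmas 4.1(c) and 4.2 show that the transition operator at time $t$ equals $B_tR+o(1)$ on $Y$, where

$$B_t\zeta=\frac{E\big(y^j(\tau)\bar\Pi_t\zeta\big)}{Ey^j(\tau)},\qquad B_t1=1,\qquad RB_t\to\bar\Pi_t .$$

By (5.3) and dominated convergence in $t$,

$$\mathcal W^z\Psi(m)=\int_0^\tau B_t\,\pi(B_t^*m)\,dt+o(1)\tag{6.7}$$

in $Y$, uniformly for $m\in\Omega$.

Put $m=R^*\nu$, with $\nu$ a probability vector, and apply $R$. The limit is $\overline{\mathcal W}_\tau\pi(\nu)$, and by Vitali's theorem the $z$-derivatives at $0$ converge too. Since $\Lambda_j\Psi\to0$, the map $\pi$ satisfies the equation of Lemma 3.3. Hence $\pi=0$.

Now (6.7) and Vitali's theorem give $(\Lambda_j-I)\Psi\to0$ in $\mathcal X$. Thus $\Psi\to0$, a contradiction. ∎

The next lemma shows that nothing is lost in passing from $\mathscr U$ to $\mathcal A(\mathscr U)$.

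**Lemma 6.4.** *Let $\mathscr U^1,\mathscr U^2\in\mathcal X_{\mathbb R}$ satisfy $\mathcal A(\mathscr U^1)=\mathcal A(\mathscr U^2)=\Sigma$ on $\mathcal P$. If*

$$\|\Sigma(m)-\Sigma(m')\|_\infty\le\tfrac14\|m-m'\|_{TV}\qquad(m,m'\in\mathcal P),$$

*then $\mathscr U^1=\mathscr U^2$.*

*Proof.* Fix $m_0\in\mathcal P$. Let $m^i$ be the McKean–Vlasov flow from $m_0$ with drift $-2\nabla\mathscr U^i(m_t^i)$. It exists for all time because the drift is Lipschitz in $x$ and in the $1$-Wasserstein distance. The bounded functions $u_t^i=\mathscr U^i(m_t^i)$ solve

$$u^i-\partial_tu^i-\Delta u^i+|\nabla u^i|^2=\Sigma(m_t^i).$$

Put $u=u^1-u^2$. Integrating the derivative of $e^{-t}\langle m_t^1-m_t^2,u_t\rangle$ over $(0,\infty)$ gives

$$I:=\int_0^\infty e^{-t}\langle m_t^1+m_t^2,|\nabla u_t|^2\rangle\,dt=-\int_0^\infty e^{-t}\langle m_t^1-m_t^2,\Sigma(m_t^1)-\Sigma(m_t^2)\rangle\,dt .$$

Girsanov's theorem and Pinsker's inequality give

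$$\|m_t^1-m_t^2\|_{TV}^2\le2\int_0^t\langle m_{t'}^1,|\nabla u_{t'}|^2\rangle\,dt' .$$

Therefore $I\le I/2$, and $m^1=m^2$. The maximum principle now yields $\|u_0\|_\infty\le e^{-t}\|u_t\|_\infty$ for all $t$, so $u_0=0$. ∎

### 6.3. Proof of Theorem 2.2

By Cauchy's estimates, $D\Theta_j(\Phi)=\Lambda_j+O(\|\Phi\|)+o(1)$. By (6.5), $\Theta_j(0)=\Xi_*+o(1)$. Lemma 6.3 therefore gives the following. For every sufficiently small $r_1>0$ and then every sufficiently small $r_2>0$, the map

$$\Phi\longmapsto\Phi-\Lambda_j^{-1}\big(\Theta_j(\Phi)-\Xi\big)\tag{6.8}$$

is a $1/2$-contraction of the closed ball of radius $r_1$ into its interior, provided $\|\Xi-\Xi_*\|<r_2$ and $\varepsilon$ is small. For real $\Xi$ it preserves $\mathcal X_{\mathbb R}$.

Since $Rv^j\to\xi^j$, we may take $r_1$ so small that $\|v^j-v^k\|_Y>2r_1$ for $j\ne k$. Since $\Xi_*$ is independent of $m$, Cauchy's estimate lets us take $r_2$ so small that every such $\Xi$ satisfies the Lipschitz condition of Lemma 6.4. Now fix $\varepsilon$ and set

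$$\mathcal O_j=\{V_\varepsilon+v^j+\Phi:\ \Phi\in\mathcal X_{\mathbb R},\ \|\Phi\|<r_1,\ \|\Theta_j(\Phi)-\Xi_*\|<r_2\},$$

$$\mathcal B=\{V_\varepsilon+u_\varepsilon+\Xi:\ \Xi\in\mathcal X_{\mathbb R},\ \|\Xi-\Xi_*\|<r_2\}.$$

The sets $\mathcal O_j$ are open and pairwise disjoint, and $\mathcal O_j$ contains $V_\varepsilon+v^j$. Proposition 6.2 gives (1). Identity (6.4) and the contraction (6.8) give (2).

For each $\Sigma\in\mathcal B$ there is thus one $\mathscr F_j\in\mathcal O_j$ with $\mathcal A(\mathcal M_{\mathscr G}(\mathscr F_j))=\Sigma$. By Lemma 6.4 these $M$ costs have the same measurement. This proves (3). ∎

**Remark 6.5.** Let $\mathcal X'\subset\mathcal X$ be a closed subspace that contains all maps independent of $m$ and is preserved by $\Theta_j$ and $\Theta_j^0$. Then $\Lambda_j$ restricts to an injective compact perturbation of the identity on $\mathcal X'$, and so is invertible there. If $\Xi\in\mathcal X'$, the iteration (6.8) started at $0$ stays in $\mathcal X'$. Hence assertions (1)–(3) hold with $\mathcal O_j\cap\mathcal X'$ and $\mathcal B\cap\mathcal X'$.

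*Proof of Corollary 2.4.* Apply Remark 6.5 to the subspace of maps independent of $m$. ∎

## 7. Inverse Problems for the Dynamic Programming Equation

*Proof of Theorem 2.3.* The cost $\mathscr G=G+\delta G/\delta m$ is entire, and we apply the preceding construction to it.

**Potential costs.** Let $\mathcal X'$ be the closed subspace of those $\mathscr F\in\mathcal X$ for which

$$\langle m,D\mathscr F(m)\sigma\rangle=0\quad\text{whenever }\langle\sigma,1\rangle=0.\tag{7.1}$$

This says that $F(m)=\langle m,\mathscr F(m)\rangle$ satisfies $\mathscr F=F+\delta F/\delta m$. So $\mathcal X'\cap\mathcal X_{\mathbb R}$ is isomorphic to the space of scalar costs in Theorem 2.3. The terminal cost $\mathscr G$ satisfies (7.1) on complex measures of mass one, and so does $g$.

Let $\Phi\in\mathcal X'$. Differentiate the fixed point of (6.3) with respect to $m$ in a direction $\sigma$, and denote this derivative by a prime. Duhamel's formula gives

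$$\langle m,D\mathcal U^z(\Phi)(m)\sigma\rangle=\int_0^T\ell(t)\langle m_t,D\Phi(m_t)m_t'\rangle\,dt+\langle m_T,D\mathscr G(m_T)m_T'\rangle=0 .$$

Thus $\mathcal U^z(\Phi)\in\mathcal X'$, and Remark 6.5 applies. It remains to show that the value (2.2) equals $\langle m_0,u_0\rangle$, where $(u,m)$ is the equilibrium.

**Optimality.** Let $b$ be any bounded feedback, with flow $\tilde m_t$ from $m_0$ and cost $\mathcal J(b)$. Itô's formula gives

$$\mathcal J(b)-\langle m_0,u_0\rangle=\mathscr E+\int_0^T\big(F(\tilde m_t)-\langle\tilde m_t,\mathscr F(m_t)\rangle\big)\,dt+G(\tilde m_T)-\langle\tilde m_T,\mathscr G(m_T)\rangle,\tag{7.2}$$

where

$$\mathscr E=\frac14\int_0^T\langle\tilde m_t,|b+2\nabla u|^2\rangle\,dt$$

is the entropy of the path law of $b$ relative to the equilibrium path law.

The integrand in (7.2) is a first-order Taylor remainder of $F$, to which $V_\varepsilon+v^j$ does not contribute. By the inequalities of Cauchy and Pinsker, its absolute value is at most $Cr_1\|\tilde m_t-m_t\|_{TV}^2\le2Cr_1\mathscr E$.

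The terminal term is a Taylor remainder of $G$. The second derivative of $G$ has a kernel $K$ bounded in $C^2$, so

$$|K(x,x')-K(x,0)-K(0,x')+K(0,0)|\le C|x||x'|.$$

The terminal term is therefore bounded in absolute value by $C\big(\int|x|\,d|\tilde m_T-m_T|\big)^2$.

The weighted Pinsker inequality of Bolley and Villani [2] states that, for probability measures $\nu,\nu'$ and measurable $\varphi\ge0$,

$$\Big(\int\varphi\,d|\nu'-\nu|\Big)^2\le2\Big(1+\log\int e^{\varphi^2}d\nu\Big)\operatorname{Ent}(\nu'|\nu).$$

Take $\nu=m_T$ and $\varphi=L|x|$ with $L$ fixed. Since $m_T\le Ch\mu$, Lemma 4.1(d) gives $\int e^{\varphi^2}dm_T\le e$ for small $\varepsilon$, uniformly in $m_0$. So the terminal term is at least $-4CL^{-2}\mathscr E$.

Choose $L$ large, $r_1$ small, and then $\varepsilon$ small, as Section 6.3 permits. Then (7.2) gives

$$\mathcal J(b)\ge\langle m_0,u_0\rangle+\tfrac12\mathscr E,$$

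with equality for $b=-2\nabla u$. Hence $U(m_0)=\langle m_0,\mathcal M_{\mathscr G}(\mathscr F)(m_0)\rangle$. Since $\mathcal M_{\mathscr G}(\mathscr F)\in\mathcal X'$, it equals $U+\delta U/\delta m$. The two measurements thus determine each other, and the theorem follows from Remark 6.5. ∎
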